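# Black-box Private Statistics that Nearly Preserve the Sampling Distribution on Regular Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (STOC 2011) showed that an asymptotically normal estimator, under bias and moment conditions, can be replaced efficiently by a differentially private estimator with the same limit distribution. We give a black-box transformation that assumes nothing about the statistic except the length of its output. The assumptions fall on the data instead.

Fix $\varepsilon$, $\alpha$ and $b$, and let $T$ be any function from $n$ records to $b$ bits. Our algorithm is $\varepsilon$-differentially private, uses no extra records, and runs in polynomial time given an oracle for $T$. Suppose the records $X$ are i.i.d. from an unknown continuous, strictly positive density on a cube. Then the output is within $\alpha+o(1)$ of $T(X)$ in total variation. The same holds on any domain if we can sample a distribution whose density is within a factor $1+o(1)$ of the true one. For positive Hölder densities and outputs of polylogarithmic length, quasipolynomial time makes the distance tend to zero.

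For fixed $b$ and small fixed $\alpha$, the algorithm calls $T$ at most $n^{O(\log(1/\alpha)/\varepsilon)}$ times. We show that this exponent is optimal, up to a constant factor, among black-box algorithms with the same uniform guarantee.

**Keywords:** Differential Privacy, Sampling Distribution, Black-box Reductions, Local Computation

## 1. INTRODUCTION

The level and power of a test, the coverage of an interval and the risk of an estimator are all determined by a sampling distribution. A private algorithm that reproduces the sampling distribution of a statistic $T$ can therefore inherit the analysis of $T$.

Smith [Smi11] built such an algorithm for statistics that are asymptotically normal, with bias $O(1/n)$ and bounded standardized third moments. It is efficient and treats $T$ as a black box. He pointed out that goodness-of-fit statistics fall outside this framework. So do many rules based on extremes, spacings or model selection, and so does any program whose distribution nobody has worked out.

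We ask whether an efficient black-box transformation needs any regularity of $T$. For outputs of fixed length it does not, provided the data distribution is regular. Informally:

> Let $T$ be any statistic with a fixed number of output bits. There is a polynomial-time, differentially private algorithm $A_T$ whose output, on samples from any continuous positive density on a cube, has nearly the same distribution as that of $T$.

The statistic may be discontinuous and asymmetric, and on a typical sample a single record may flip its value. In particular, on such densities every polynomial-time test has a polynomial-time private version with the same sample size and the same power function, up to any prescribed constant and a vanishing term.

The algorithm uses a rough approximation $Q$ to the data distribution $P$. It cannot simply run $T$ on a sample from $Q$. The ratio $dP/dQ$ may tend to 1 arbitrarily slowly, so $P^n$ and $Q^n$ can be nearly mutually singular. Instead, with high probability the output is the value of $T$ on the real data with a bounded number of records replaced.

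Some assumption on the data is necessary. Let $T$ be the OR of $n$ bits. If an $\varepsilon$-private algorithm errs with probability at most $\alpha$ on the all-zero input, then on Bernoulli$(1/n)$ data it outputs 1 with probability at most $\alpha e^{e^\varepsilon-1}$. But $T=1$ there with probability at least $1-1/e$. So for $\varepsilon\le1$, accuracy $\alpha$ on both distributions forces $\alpha>0.09$.

Our theorem does not contain Smith's, which needs no density assumption and is much faster. Our constants are large, and we make no claim of practicality.

**Previous Work.**

Smith's estimator is an instance of subsample-and-aggregate [NRS07]. That method also privatizes arbitrary tests, at the price of a multiple of the sample size [KSGB23]. Private tests that match classical asymptotics are known for particular problems, including chi-squared tests [KR17] and simple or monotone-likelihood-ratio hypotheses [CPA26].

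A second line of work evaluates untrusted black-box functions privately [JR13, CD20, KL23, LLRV25, LRSS25, SS25, BLMS26, AAS26]. Its accuracy guarantees depend on how close the function is to being Lipschitz, or on its values on subsets of the input. They do not control the distribution of a bit that typically flips when one record changes.

The closest technique is the $\ell_1$ Lipschitz filter of Lange, Linder, Raskhodnikova and Vasilyan [LLRV25]. It transfers mass along maximal matchings of violated pairs, computed with Ghaffari's local algorithm [Gha22]. We borrow that scheme and its triangle-inequality analysis. Its guarantee concerns functions that are already close to Lipschitz, and its cost grows with the number of possible records. We observe that short-range mass transfer nearly preserves the output distribution of *every* function, simultaneously under all slowly varying input distributions. We then adapt the filter to probability ratios, give it the optimal exponent, and remove the dependence on the domain.

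Our final step, which enforces privacy by looking only at subsets of the input, is a variant of the wrappers in [LRSS25]. Our lower bound uses the idea, also found in [LRSS25, SS25], of hiding a few records that a query must delete.

**Basic Tools.**

We use the Laplace mechanism [DMNS06], the exponential mechanism [MT07] and Ghaffari's theorem (Theorem 12). Hiding each record among independent decoys is related to the supersample of Steinke and Zakynthinou [SZ20].

**Preliminaries.**

Records lie in a measurable space $\mathcal D$, and all statistics are measurable. We write $\mathsf{SD}$ for total variation distance and $x_J$ for $(x_i)_{i\in J}$. Logarithms are natural. A call to $T$, a draw from a given sampler, and an elementary operation on real numbers each count as one step. A randomized statistic is handled by drawing its coins once and fixing them.

**Differential Privacy.**

The size $n$ is public. Two data sets in $\mathcal D^n$ are *neighbors* if they differ in one coordinate.

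**Definition 1** ([DMNS06]). *An algorithm $A$ is $\varepsilon$-differentially private if $\Pr(A(x)\in E)\le e^\varepsilon\Pr(A(x')\in E)$ for all neighbors $x,x'$ and all events $E$.*

**Smooth Distributions.**

**Definition 2.** *A distribution $\mu$ on $\mathcal D^n$ is $r$-smooth relative to $Q$ if it has a positive density $w$ with respect to $Q^n$ such that $w(x)\le e^r w(x')$ for all neighbors $x,x'$.*

If $|\log(dP/dQ)|\le r/2$, then $P^n$ is $r$-smooth. The definition does not require independent records.

### 1.1 Main Theorem

Throughout, $\varepsilon,\alpha\in(0,1]$, $b\ge1$, and

$$k=\frac{b^2}{\varepsilon}\log\frac{2b}{\alpha},\qquad W=\frac{2^b n}{\alpha\varepsilon}.$$

**THEOREM 3 (MAIN THEOREM, KNOWN REFERENCE).** *There is an algorithm $A$, with oracle access to a statistic $T:\mathcal D^n\to\{0,1\}^b$ and a sampler for a distribution $Q$ on $\mathcal D$, such that for all $T$ and $Q$:*

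1. *$A$ is $\varepsilon$-differentially private and takes $W^{O(k)}$ steps.*
2. *If the distribution of $X$ is $r$-smooth relative to $Q$, then*
$$\mathsf{SD}(A(X),T(X))\le\alpha+O(rk).$$
3. *For such $X$ there is a jointly distributed data set $X'$, differing from $X$ in $O(k)$ records, such that the pairs $(X',A(X))$ and $(X,T(X))$ are within distance $\alpha+O(rk)$.*

*All constants are absolute. The algorithm knows neither $r$ nor the distribution of $X$.*

The reference distribution can be learned privately from the same data.

**THEOREM 4 (MAIN THEOREM, UNKNOWN DISTRIBUTION).** *In each setting below there is an $\varepsilon$-differentially private algorithm $A$, taking $W^{O(k)}$ steps, such that for $X\sim P^n$ and every $T:\mathcal D^n\to\{0,1\}^b$,*

$$\mathsf{SD}(A(X),T(X))\le\alpha+k\,\eta_n .$$

*Here $\eta_n\to0$ does not depend on $T,b,\varepsilon$ or $\alpha$, and $A$ does not depend on $P$.*

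*(a) The domain is $[0,1]^d$ with $d$ fixed, $\varepsilon\ge2n^{-1/3}$, and $P$ has a continuous, strictly positive density. The sequence $\eta_n$ depends only on $d$ and on the density's minimum and modulus of continuity. For densities that are Hölder with exponent $s\in(0,1]$, it is $O(n^{-s/(4d)})$.*

*(b) $P=P_\theta$ belongs to a finite-dimensional family that we can sample and that is differentiable in quadratic mean at $\theta$. We have oracle access to an estimator $\hat\theta=\theta+O_P(n^{-1/2})$ with countable range, whose privacy parameter tends to 0 and is at most $\varepsilon/2$.*

Smith's estimator, after rounding, can serve as $\hat\theta$ wherever his bounded-range theorem applies.

For fixed $b,\varepsilon,\alpha$, Theorem 4 gives polynomial time and error $\alpha+o(1)$. For Hölder densities we may let $b$ and $1/\varepsilon$ be polylogarithmic and take $\alpha=1/\log n$. The time is then quasipolynomial and the error tends to zero. This covers every statistic reported to $O(\log n)$ bits of precision.

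For a real-valued estimator, a known rate of convergence restores polynomial time. No limit law, bias bound or moment bound is needed.

**COROLLARY 5.** *Work in either setting of Theorem 4. Fix $\varepsilon$, $\alpha\le1/8$ and $c,C_0>0$. There is a polynomial-time, $\varepsilon$-differentially private algorithm $A$, with oracle access to statistics $T_m:\mathcal D^m\to[0,1]$, with the following property. Suppose some $\psi\in[0,1]$ satisfies*

$$\limsup_{m\to\infty}P^m\big(|T_m-\psi|>C_0m^{-c}\big)<\alpha .$$

*Then for large $n$, the distributions of $A(X)$ and $T_n(X)$ can be coupled so that the two values differ by at most $\alpha n^{-c}$ with probability at least $1-4\alpha$.*

Finally, the exponent in the running time must grow as it does with $\varepsilon$ and $\alpha$.

**THEOREM 6 (LOWER BOUND).** *Let $n$ exceed an absolute constant, let $\alpha\le1/4$, and suppose that*

$$t=\Big\lfloor\frac1\varepsilon\log\frac{2^b-1}{4\alpha}\Big\rfloor$$

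*lies in $[1,n^{1/5}]$. Let $Q$ be uniform on $\mathcal D=[n^3]\times\{\pm1\}$. Suppose that for every $T:\mathcal D^n\to\{0,1\}^b$ the oracle algorithm $A^T$ is $\varepsilon$-differentially private, and that $\mathsf{SD}(A^T(X),T(X))\le\alpha$ whenever $X\sim P^n$ with $|dP/dQ-1|\le n^{-1/4}$. Then $A$ makes at least $n^{t/10}$ oracle calls in the worst case.*

Thus, for fixed $b$, $\varepsilon$ and $\alpha\le1/16$ and large $n$, the query complexity of this task is $n^{\Theta(\log(1/\alpha)/\varepsilon)}$, with implied constants depending only on $b$. The dependence of the exponent on $b$ lies between $b$ and $b^2\log(2b)$, and we leave that gap open.

## 2. THE ESTIMATORS

This section describes the algorithm and derives Theorem 3 from four lemmas. The longer proofs are in Section 3. The parameters are

$$\lambda=\frac{\varepsilon}{8b},\qquad \gamma=\frac1{\lceil8b/\alpha\rceil},\qquad B=\frac{\lceil32/\lambda\rceil}{\gamma},\qquad R=\log\frac{1-\gamma}{\gamma},$$

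$$D=\frac{60bR}{\lambda},\qquad \beta=\frac{\alpha}{2^{b+3}},\qquad \tau=\frac{\beta\varepsilon}{24},\qquad H=\Big\lceil\frac{2^{b+6}n}{\alpha\tau^2}\Big\rceil .$$

Note that $D=O(k)$, and that $B$, $H$ and $1/\tau$ are $W^{O(1)}$.

### 2.1 Pools of Records

Let $M=H^n+1$ and $\Omega=\mathbb Z_M^n$. A *pool* is an array $Z=(Z_{i,c})$ of records, indexed by $i\in[n]$ and $c\in\mathbb Z_M$. Each *vertex* $\sigma\in\Omega$ selects a data set

$$Z_\sigma=(Z_{1,\sigma_1},\dots,Z_{n,\sigma_n}).$$

The real data will sit at a random vertex, and all other entries will be drawn from $Q$. Entries are drawn only when first needed.

We put a metric on $\Omega$. For nonempty $I\subseteq[n]$ and $1\le j\le H^{|I|}$, allow the moves $\sigma\mapsto\sigma\pm j\mathbf 1_I$ at cost $|I|$. Let $\rho(\sigma,\sigma')$ be the least total cost of getting from $\sigma$ to $\sigma'$. Then $\rho$ is at least the Hamming distance.

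There are at most $(2nH)^c$ moves of cost $c$, and hence at most $(8nH)^\ell$ sequences of moves of total cost at most $\ell$. So a ball of radius $\ell\ge1$ can be listed, with distances, in $W^{O(\ell)}$ steps.

### 2.2 A Nonprivate Estimator: Swapping Tokens

Given $f:\Omega\to\{0,1\}^b$, Algorithm 1 places tokens labeled $f(\sigma)$ at each vertex $\sigma$. It swaps tokens between nearby vertices until the frequency of each label varies slowly, treating one bit of the label at a time. The *origin* of a token is the vertex where it, or the token from which it descends, started.

---

**Algorithm 1: TokenFilter$(f)$**

Place one token labeled $f(\sigma)$ at each $\sigma\in\Omega$. Set $V_j=2R(3/4)^j$, $L_0=0$ and $L_{j+1}=L_j+\frac{\lambda}{20}(9/10)^j$.

For each stage $t=1,\dots,b$:

1. Split each token into $B$ copies. Overwrite bit $t$ with 0 in the first $\gamma B$ copies and with 1 in the next $\gamma B$.
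2. For a string $p$, a *$p$-token* is one whose label begins with $p$. For $p\in\{0,1\}^{t-1}$, let $u_p(\sigma)$ denote the current value of
$$\log\frac{\text{number of }p1\text{-tokens at }\sigma}{\text{number of }p0\text{-tokens at }\sigma}.$$
3. For each round $j=0,1,\dots$ with $V_j>\lambda/2$, do the following for all $p\in\{0,1\}^{t-1}$ in parallel.
   - Call $(\sigma,\sigma')$ *bad* if $u_p(\sigma)-u_p(\sigma')-L_{j+1}\rho(\sigma,\sigma')>\frac34V_j$. In that case call $\sigma$ *high* and $\sigma'$ *low*.
   - Each high vertex offers the least number of its $p1$-tokens whose replacement by $p0$-tokens would lower $u_p$ by at least $V_j/4$. Symmetrically, each low vertex offers $p0$-tokens. Tokens are offered in a fixed order.
   - For each bad pair, join every $p$-token offered at one end to every $p$-token offered at the other. Take a maximal matching of this graph and swap the matched tokens.

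---

Let $g_a(\sigma)$ be the final fraction of tokens at $\sigma$ that have label $a$.

**LEMMA 7 (FILTER).** *For every $f$ and every choice of maximal matchings, Algorithm 1 is well defined and has these properties.*

1. *Each vertex holds $N=B^b$ tokens and is the origin of $N$ tokens. Every token is within distance $D$ of its origin.*
2. *Of the tokens with origin $\sigma$, at most a fraction $\alpha/4$ have a label other than $f(\sigma)$.*
3. *For all $a,\sigma,\sigma'$, we have $g_a(\sigma)\le e^{\varepsilon\rho(\sigma,\sigma')/8}g_a(\sigma')$.*

*Moreover, the matchings can be chosen as functions of $f$ and a random seed so that the result is locally computable. Given $\sigma$, the seed and an oracle for $f$, a local procedure halts in $W^{O(k)}$ steps. For every $f$ and $\sigma$, it returns the labels at $\sigma$ except with probability $\tau/2$ over the seed.*

From now on the matchings are chosen in this way, and $f(\sigma)=T(Z_\sigma)$.

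---

**Algorithm 2: Sample$(J,x)$**, for $J\subseteq[n]$ and $x\in\mathcal D^n$

1. Choose a seed and a uniform vertex $\sigma\in\Omega$.
2. Set $Z_{i,\sigma_i}=x_i$ for $i\notin J$. Draw all other entries of $Z$ independently from $Q$.
3. Return the label of a uniformly random token held by $\sigma$ after TokenFilter.

---

Let $G^J_a(x)$ be the probability that Sample$(J,x)$ returns $a$ when the filter is computed exactly. The procedure never reads $x_J$. With $J=\emptyset$ it nearly reproduces the distribution of $T$.

**LEMMA 8 (PRESERVATION).** *Let the distribution of $X$ be $r$-smooth relative to $Q$. Let $Y$ and $o$ be the label and origin of the token chosen by an exact run of Sample$(\emptyset,X)$, and put $X'=Z_o$. Then $X'$ differs from $X$ in at most $D$ records, and*

$$\mathsf{SD}\big((X',Y),(X,T(X))\big)\le rD+\alpha/4 .$$

**Proof Idea: Short Moves Do Not Change Weights.**

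Every vertex sends and receives the same number of tokens, so the filter preserves the uniform distribution on $\Omega$. A smooth distribution can be very far from uniform. But it gives almost the same weight to the two ends of each token's short journey, and that is all we need.

### 2.3 Stability on Typical Data

Property 3 of the filter compares vertices of one pool. It does not imply privacy, since changing a real record changes the pool. However, once we move away from a record, it becomes one decoy among many, and a typical decoy has little influence. This gives stability under deletions for most inputs.

Call $x$ *stable* if for every nonempty $J\subseteq[n]$ and every label $a$ there is a number $h$ with

$$e^{-\varepsilon|J|/8}G_a^\emptyset(x)\le h\le e^{\varepsilon|J|/8}G_a^\emptyset(x)\qquad\text{and}\qquad|h-G_a^J(x)|\le\tau. \tag{1}$$

**LEMMA 9 (STABILITY).** *If the distribution of $X$ is $r$-smooth relative to $Q$ with $r\le1$, then $X$ is stable with probability at least $1-\alpha/8$.*

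### 2.4 Making the Estimator Private: A Min-Max Envelope

The next lemma turns stability on typical inputs into low sensitivity on all inputs, without changing the typical values.

**LEMMA 10 (ENVELOPE).** *Let $\kappa>0$. Suppose $v(J,x)$ takes values in an interval of length $\Lambda$ and does not depend on $x_J$. Define*

$$U(x)=\min_{I\subseteq[n]}\ \max_{J\supseteq I}\ \big\{v(J,x)-\kappa|J|+2\kappa|I|\big\}.$$

1. *For neighbors $x,x'$, we have $|U(x)-U(x')|\le2\kappa$.*
2. *If $|v(J,x)-v(\emptyset,x)|\le\kappa|J|$ for all $J$, then $U(x)=v(\emptyset,x)$.*
3. *Restricting to $|I|\le\Lambda/\kappa$ and $|J\setminus I|\le\Lambda/\kappa$ does not change $U(x)$.*

PROOF. (1) Let $x,x'$ differ in coordinate $i$, and let $I$ attain the minimum for $x$. Use $I\cup\{i\}$ for $x'$. The maximum then runs over a subfamily of the sets $J$, on which $v(J,x')=v(J,x)$, and the last term grows by at most $2\kappa$. So $U(x')\le U(x)+2\kappa$, and the reverse inequality is symmetric.

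(2) For $I=\emptyset$ the maximum equals $v(\emptyset,x)$. For any $I$, the choice $J=I$ gives $v(I,x)+\kappa|I|\ge v(\emptyset,x)$.

(3) If $\kappa|J\setminus I|>\Lambda$, then $J$ gives a smaller value than the choice $J=I$. If $\kappa|I|>\Lambda$, then the maximum for $I$ exceeds every value of $v$, and so exceeds the maximum for $\emptyset$. □

### 2.5 Putting the Pieces Together

---

**Algorithm 3: $A_T(x)$**

1. For $J\subseteq[n]$, let $\hat G^J(x)$ be the empirical distribution of $\lceil2\tau^{-2}\log(2^{n+b+4}/\alpha)\rceil$ runs of Sample$(J,x)$. The runs use the local procedure and independent randomness.
2. For each label $a$, let $U_a$ be the envelope of $v_a(J,x)=\log(\hat G_a^J(x)+\beta)$ with $\kappa=\varepsilon/4$. Compute only those $\hat G^J$ that Lemma 10(3) requires.
3. Output $a$ with probability proportional to $e^{U_a(x)}$.

---

PROOF OF THEOREM 3. *Privacy.* Fix the randomness of Step 1 for all $J$, including the draws from $Q$. This randomness is independent of the input, and once it is fixed $v_a(J,x)$ does not depend on $x_J$. By Lemma 10, each $U_a$ changes by at most $\varepsilon/2$ between neighbors. Step 3 is therefore $\varepsilon$-differentially private, and averaging over the randomness preserves this. The argument does not need the local procedure to succeed.

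*Time.* Here $\Lambda=\log(1+1/\beta)$, so $\Lambda/\kappa=O(k)$. We need $(n+1)^{O(k)}$ sets $J$, with $W^{O(1)}$ runs for each and $W^{O(k)}$ steps per run.

*Accuracy.* We may assume $r\le1$, since otherwise the bound $\alpha+rD$ proved below is trivial. Each run has a distribution within $\tau/2$ of $G^J(x)$. By Hoeffding's inequality and a union bound, with probability at least $1-\alpha/8$,

$$|\hat G_a^J(x)-G_a^J(x)|\le\tau\quad\text{for all }J\text{ and }a. \tag{2}$$

Suppose (2) holds and $x$ is stable. The map $y\mapsto\log(y+\beta)$ is $1/\beta$-Lipschitz on $[0,\infty)$, and adding $\beta$ to two numbers moves their ratio toward 1. So (1) and (2) give, for nonempty $J$,

$$|v_a(J,x)-v_a(\emptyset,x)|\le\frac{\varepsilon|J|}{8}+\frac{3\tau}{\beta}\le\kappa|J| .$$

By Lemma 10(2), Step 3 outputs $a$ with probability $(\hat G_a^\emptyset(x)+\beta)/(1+2^b\beta)$. This distribution is within $2^b\beta+2^b\tau\le\alpha/4$ of $G^\emptyset(x)$.

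By Lemma 9, we can therefore couple $A(X)$, conditionally on $X$, with the label $Y$ of Lemma 8 so that they differ with probability at most $\alpha/8+\alpha/8+\alpha/4$. Lemma 8 then gives

$$\mathsf{SD}\big((X',A(X)),(X,T(X))\big)\le\alpha+rD.$$

This proves parts 2 and 3. □

### 2.6 Learning the Reference Distribution

Say that $Q$ is *$\eta$-accurate* for $P$ if some distribution $P'$ satisfies $\mathsf{SD}(P,P')\le\eta/n$ and $|\log(dP'/dQ)|\le\eta$.

A *pilot* is an algorithm with countable range, each of whose outputs $v$ specifies a distribution $Q_v$ and a $b$-bit statistic $T_v$. We run the pilot and then run Algorithm 3, with $Q_v$ and $T_v$, on the same data. No sample splitting is needed, because conditioning on the output of a very private pilot keeps the data distribution smooth.

**LEMMA 11 (PILOTS).** *Let $X\sim P^n$ and $\eta\le1$. Suppose the pilot is $\eta$-differentially private, and that $Q_v$ is $\eta$-accurate for $P$ with probability at least $1-\eta$. Then the final output is within distance $\alpha+O(\eta k)$ of $T_v(X)$.*

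## 3. DETAILED ANALYSIS

### 3.1 Analysis of TokenFilter

We use the matching version of Ghaffari's theorem, as in [LRV22, LLRV25].

**THEOREM 12** ([Gha22]). *There is an algorithm that takes a vertex, a random seed, and adjacency-list access to a graph with $m$ vertices and maximum degree at most $\Delta$. In time $\mathrm{poly}(\Delta,\log(m/\delta))$ it returns a partner for the vertex or reports it unmatched. For every fixed graph, with probability at least $1-\delta$ over the seed, the answers for all vertices describe one maximal matching.*

PROOF OF LEMMA 7. Consider stage $t$ and a prefix $p$ of length $t-1$, and write $u=u_p$. Assume inductively that every vertex holds a $p$-token when the stage begins. After splitting, each vertex holds at least $B$ of them, and $|u|\le R$. Swaps in this stage do not change the number of $p$-tokens at any vertex.

While $|u(\sigma)|\le R$, both counts defining $u(\sigma)$ are at least $\gamma B$. Replacing one token then changes $u(\sigma)$ by at most

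$$\frac1{\gamma B-1}+\frac1{\gamma B}\le\frac{\lambda}{8}. \tag{3}$$

*The invariant.* We claim that at the start of round $j$,

$$|u|\le R\qquad\text{and}\qquad u(\sigma)-u(\sigma')\le L_j\,\rho(\sigma,\sigma')+V_j\quad\text{for all }\sigma,\sigma'. \tag{4}$$

This holds for $j=0$. Assume it for a round $j$ that is executed, and write $V=V_j$ and

$$e(\sigma,\sigma')=u(\sigma)-u(\sigma')-L_{j+1}\rho(\sigma,\sigma').$$

Then $e\le V$, and the triangle inequality gives

$$e(\sigma,\sigma')+e(\sigma',\sigma'')\le e(\sigma,\sigma''). \tag{5}$$

In particular, no vertex is both high and low.

A high vertex has $u>-R+3V/4$. Since $V>\lambda/2$, the steps in (3) are smaller than $V/4$. So the required offer exists, and swapping all of it lowers $u$ by an amount in $[V/4,V/2]$. Low vertices are symmetric. Hence $|u|\le R$ is maintained, only high vertices fall, only low vertices rise, and no value moves by more than $V/2$.

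Now take any pair $(\sigma,\sigma')$. There are three cases.

- *The vertex $\sigma$ is low and $\sigma'$ is high.* Two applications of (5) give $e(\sigma,\sigma')<V-\frac32V$. After the round it is below $V/2$.
- *Exactly one of these two statements holds.* By (5), $e(\sigma,\sigma')<V/4$. It increases by at most $V/2$.
- *Neither holds.* Then $e(\sigma,\sigma')$ does not increase. If the pair is bad, maximality implies that the whole offer at one of its ends is matched, so $e(\sigma,\sigma')$ falls by at least $V/4$.

In every case the new value is at most $3V/4=V_{j+1}$. This proves (4) for $j+1$.

*Property 3.* When the stage ends, $V_j\le\lambda/2$ and $L_j\le\lambda/2$. Distinct vertices have $\rho\ge1$, so $u$ is $\lambda$-Lipschitz. Since $|u|\le R$, every vertex holds both $p0$-tokens and $p1$-tokens, which continues the induction on $t$.

The fractions of $p$-tokens with next bit 1 and 0 are $1/(1+e^{-u})$ and $1/(1+e^{u})$. Their logarithms are 1-Lipschitz in $u$, and later stages do not change them. Each $g_a$ is a product of $b$ such fractions. So $\log g_a$ is Lipschitz with constant $b\lambda=\varepsilon/8$.

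*Properties 1 and 2.* Swaps preserve the number of tokens at each vertex. By (4), a bad pair in round $j$ has distance less than

$$\ell_j=\frac{V_j}{4(L_{j+1}-L_j)}=\frac{10R}{\lambda}\Big(\frac56\Big)^j .$$

These radii sum to at most $60R/\lambda$ in each stage, and so to at most $D$ overall. Each stage overwrites a bit in a fraction $2\gamma$ of the descendants of any initial token, and $2\gamma b\le\alpha/4$.

*Local computation.* Each stage has $O(\log(R/\lambda))=O(R/\varepsilon)$ rounds, so there are $O(k/b)$ rounds in all. In each round apply Theorem 12, with a fresh seed, to the union over $p$ of the token graphs. A token is named by its vertex and its position there. Take $\delta$ to be $\tau/2$ divided by the number of rounds.

Define the exact filter to use the resulting matching if it is a maximal matching, and the lexicographically first maximal matching otherwise. The local procedure always uses the answers of Theorem 12. The two agree except with probability $\tau/2$.

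The graph in round $j$ has degree $W^{O(b+\ell_j)}$, and the logarithm of its size is $W^{O(1)}$. The neighbors of a token are determined by the previous round's labels in a ball of radius $\ell_j$. So the labels at one vertex after the round can be computed with $W^{O(b+\ell_j)}$ steps and requests for labels before the round. Multiplying over all rounds gives

$$W^{O(b\cdot k/b+D)}=W^{O(k)}.$$

If a failure causes the procedure to exceed this bound, we stop it and return default labels. □

### 3.2 Analysis of the Pools

PROOF OF LEMMA 8. We have $X=Z_\sigma$ and $\rho(\sigma,o)\le D$, which gives the first claim.

Let $w$ be the density in Definition 2. The pair $(\sigma,Z)$ has density $w(Z_\sigma)$ with respect to a uniform vertex and an independent pool drawn entirely from $Q$. Condition on $Z$ and the seed. This fixes all the tokens, and $\sigma$ has conditional distribution $\nu(\sigma)\propto w(Z_\sigma)$.

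The algorithm picks a given token with probability $\nu(\text{its location})/N$. Consider a second experiment that picks it with probability $\nu(\text{its origin})/N$. By Lemma 7(1), this is also a probability distribution. By smoothness, the two probabilities of each token are within a factor $e^{rD}$. The experiments are therefore within distance $1-e^{-rD}\le rD$.

In the second experiment, $(o,Z)$ has the distribution that $(\sigma,Z)$ has in the first. So $Z_o$ is distributed as $X$. The token is uniform among those with origin $o$, so by Lemma 7(2) its label is $T(Z_o)$ except with probability $\alpha/4$. □

PROOF OF LEMMA 9. Fix a nonempty $J$, a label $a$, and the records $x_i$ for $i\notin J$. Generate a seed, a vertex $\sigma$ and a pool $Z$ as in Sample$(J,x)$. The variable $\Gamma=g_a(\sigma)$ lies in $[0,1]$ and has mean $G_a^J(x)$.

For $1\le j\le H^{|J|}$, put

$$\xi_j=(Z_{i,\sigma_i+j})_{i\in J},\qquad h_j(y)=E[\Gamma\mid\xi_j=y].$$

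The conditional expectation is defined for every $y$ by placing $y$ in those entries. The $\xi_j$ occupy disjoint entries of the pool, so they are i.i.d. from $Q^{|J|}$ and independent of $\sigma$. Hence the variables $h_j(\xi_j)$ are independent, and each has covariance $\mathrm{Var}(h_j(\xi_j))$ with $\Gamma$. Expanding $\mathrm{Var}(\Gamma-\sum_jh_j(\xi_j))\ge0$ gives

$$\sum_j\mathrm{Var}(h_j(\xi_j))\le\mathrm{Var}(\Gamma)\le1 .$$

Let $h$ be the average of the functions $h_j$. For $x_J\sim Q^{|J|}$, the variable $h(x_J)$ has mean $G_a^J(x)$. By convexity, its variance is at most $H^{-|J|}$.

Given $\xi_j=x_J$, the whole data set $x$ sits at the uniform vertex $\sigma+j\mathbf 1_J$, and all other entries are independent draws from $Q$. The conditional mean of $g_a(\sigma+j\mathbf 1_J)$ is therefore $G_a^\emptyset(x)$. This vertex is within distance $|J|$ of $\sigma$. By Lemma 7(3), each $h_j(x_J)$ satisfies the first condition in (1), and so does $h(x_J)$.

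It remains to check the second condition. Under an $r$-smooth distribution, $X_J$ has conditional density at most $e^{r|J|}$ with respect to $Q^{|J|}$, given the other records. By Chebyshev's inequality, the second condition fails with probability at most $\tau^{-2}(e/H)^{|J|}$. Summing over $a$ and $J$ gives at most

$$\frac{2^b}{\tau^2}\sum_{\ell\ge1}\Big(\frac{en}{H}\Big)^\ell\le\frac{2^{b+1}en}{\tau^2H}\le\frac\alpha8 .\qquad\square$$

### 3.3 Analysis of the Pilots

PROOF OF LEMMA 11. Fix an output $v$ of positive probability for which $Q_v$ is $\eta$-accurate, and let $P'$ witness this. Let $\phi(x)$ be the probability that the pilot outputs $v$ on input $x$. It is positive and changes by a factor of at most $e^\eta$ between neighbors.

Given $v$, the data have distribution $\mu\propto\phi P^n$. The distribution $\mu'\propto\phi\,(P')^n$ is $3\eta$-smooth relative to $Q_v$.

To compare them, let $m_i=\phi\cdot((P')^i\times P^{n-i})$, and let $\|\cdot\|$ be the total variation norm of a signed measure. With all coordinates but the $i$th fixed,

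$$\int\phi\,d|P-P'|\le\frac{2\eta}{n}\sup\phi\le\frac{2e\eta}{n}\int\phi\,dP .$$

Thus $\|m_i-m_{i-1}\|\le(2e\eta/n)\|m_{i-1}\|$, and so $\|m_n-m_0\|\le(e^{2e\eta}-1)\|m_0\|$. After normalizing, $\mathsf{SD}(\mu,\mu')=O(\eta)$.

Apply Theorem 3 to $\mu'$, $Q_v$ and $T_v$. Conditionally on $v$, the error under $\mu$ is $\alpha+O(\eta k)$. The inaccurate outputs contribute at most $\eta$. □

PROOF OF THEOREM 4. We take $T_v=T$ and run Algorithm 3 with privacy parameter $\varepsilon/2$. The pilot's parameter is at most $\varepsilon/2$, so privacy follows by composition. It remains to satisfy Lemma 11 with a suitable $\eta\to0$.

(a) Divide the cube into $m=\lfloor n^{1/(3d)}\rfloor^d$ congruent cells. Add Laplace noise of scale $2n^{1/3}$ to each cell count, and round to the nearest positive integer. This is $n^{-1/3}$-differentially private. Let $Q_v$ be uniform within each cell, with cell masses proportional to the noisy counts.

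Every expected count is $\Omega(n^{2/3})$. By Chernoff and Laplace tail bounds, with probability $1-O(1/n)$ all noisy counts are within a factor $1+O(n^{-1/3}\log n)$ of the expected counts. Let $\omega$ be the modulus of continuity of the density. Since the density is bounded below, for large $n$ this event gives

$$\sup\Big|\log\frac{dP}{dQ_v}\Big|=O\big(\omega(\sqrt d\,m^{-1/d})+n^{-1/3}\log n\big).$$

The bound tends to 0, and it is $O(n^{-s/(4d)})$ in the Hölder case.

(b) Let $Q_v=P_{\hat\theta}$. Fix $\eta\in(0,1)$ and $C>0$. For $|h|\le C/\sqrt n$, write $p$ and $q$ for the densities of $P_\theta$ and $P_{\theta+h}$. Differentiability in quadratic mean provides a score $\dot\ell\in L^2(P)$ with

$$\int\big(\sqrt q-\sqrt p-\tfrac12h^\top\dot\ell\sqrt p\big)^2=o(1/n),$$

uniformly in such $h$.

Let $E=\{|\sqrt q-\sqrt p|>\eta\sqrt p/8\}$. On $E$ we have $p+q\le C_\eta(\sqrt q-\sqrt p)^2$ for a constant $C_\eta$. This first gives $P(E)=O(1/n)$, and then

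$$\int_E(p+q)\le C_\eta|h|^2\int_E|\dot\ell|^2p+o(1/n)=o(1/n).$$

Off $E$, the two densities are within a factor $e^{\eta/2}$. So the distribution $P'\propto p\mathbf 1_{E^c}+q\mathbf 1_E$ shows that $P_{\theta+h}$ is $\eta$-accurate for large $n$.

Choose $C$ so that eventually $|\hat\theta-\theta|\le C/\sqrt n$ with probability at least $1-\eta$. Then Lemma 11 applies for all large $n$. As $\eta$ was arbitrary, it applies along some sequence tending to 0. □

Corollary 5 is proved in Appendix A.

### 3.4 The Lower Bound

PROOF OF THEOREM 6. Call the first coordinate of a record its *cell*. For $z\in\{\pm1\}^{n^3}$, let

$$P_z(j,s)=\frac{1+n^{-1/4}z_js}{2n^3}.$$

Choose $z$, a nonzero label $a$, and a $t$-element set $S\subseteq[n]$ uniformly and independently. Draw $X'\sim P_z^n$, and obtain $X$ by redrawing the coordinates in $S$ from $P_z$. Let $F$ be the set of cells of $X'_S$.

For $y=((j_i,s_i))_{i\le n}$, set $T(y)=a$ if the following three conditions hold, and $T(y)=0$ otherwise:

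- the cells $j_i$ are distinct;
- none of them lies in $F$;
- $\sum_iz_{j_i}s_i\ge n^{3/4}-\frac12n^{5/8}$.

Let $E$ be the event that the cells of $X'$ are distinct. It has probability $1-O(1/n)$.

*Privacy forces the answer $a$ to appear on $X'$.* Given $(z,a,F)$, the data set $X$ has distribution $P_z^n$. The first two conditions fail on $X$ with probability $O(1/n)$. By Hoeffding's inequality, the third fails with probability at most $\exp(-n^{1/4}/8)$. Accuracy gives $\Pr(A^T(X)=a,\ E)\ge1/2$ for large $n$. Since $X$ and $X'$ differ in at most $t$ records,

$$\Pr(A^T(X')=a,\ E)\ge\tfrac12e^{-\varepsilon t}. \tag{6}$$

*The zero oracle rarely produces $a$.* Run $A$ on $X'$ with the same coins but with the oracle that is identically 0. This run is independent of $a$ and $S$. By accuracy, its output is nonzero with probability at most $\alpha$. Hence

$$\Pr(A^0(X')=a)\le\frac{\alpha}{2^b-1}\le\tfrac14e^{-\varepsilon t}. \tag{7}$$

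*The two oracles are hard to distinguish.* Fix the coins and a value of $X'$ in $E$. This fixes the queries of the zero-oracle run. Let $y$ be one of them. We may assume that its cells are distinct, since otherwise $T(y)=0$.

Suppose $y$ omits at most $n^{7/8}$ of the cells of $X'$. Then $T(y)\ne0$ requires all the cells indexed by $S$ to be among those omitted. This has probability at most $n^{-t/8}$.

Suppose instead that $y$ omits more. Given $X'$, the signs $z_j$ are independent. Their means have absolute value $n^{-1/4}$ on the cells of $X'$ and are 0 elsewhere. The sum in the third condition thus has mean at most $n^{3/4}-n^{5/8}$. It reaches the threshold with probability at most $\exp(-n^{1/4}/8)\le n^{-t/8}$.

The two runs agree unless some query of the zero-oracle run has $T(y)\neq0$. If $A$ makes at most $q$ calls, then (6) and (7) give $q\,n^{-t/8}\ge\frac14e^{-\varepsilon t}$. Therefore $q\ge(n^{1/8}/(4e))^t\ge n^{t/10}$ for large $n$. □

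The bound also applies to algorithms that are accurate only on a fixed ball of Hölder densities. Identify the $2n^3$ records with equal subintervals of $[0,1]$, and convolve each $P_z$ cyclically with the uniform distribution on $[0,n^{-5}]$. This changes $P_z^n$ by $O(1/n)$. For large $n$ the resulting densities satisfy $p\ge1/2$ and $|p(x)-p(y)|\le2|x-y|^{1/20}$.

So, uniformly over this ball, vanishing error requires superpolynomially many calls. Outputs of $\Theta(\log n)$ bits require $n^{\Omega(\log n)}$ calls, even for fixed $\varepsilon$ and small constant error.

## 4. REFERENCES

[AAS26] M. Afzali, H. Ashtiani, and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.

[BLMS26] G. Brown, E. Linder, M. Majid, and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.

[CD20] R. Cummings and D. Durfee. Individual sensitivity preprocessing for data privacy. In *SODA*, 2020.

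[CPA26] Y.-W. Chen, R. Pasupathy, and J. Awan. Near-optimal private tests for simple and MLR hypotheses. arXiv:2601.21959, 2026.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[Gha22] M. Ghaffari. Local computation of maximal independent set. In *FOCS*, 2022.

[JR13] M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.

[KL23] N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.

[KR17] D. Kifer and R. Rogers. A new class of private chi-square tests. In *AISTATS*, 2017. arXiv:1610.07662.

[KSGB23] Z. Kazan, K. Shi, A. Groce, and A. Bray. The test of tests: A framework for differentially private hypothesis testing. In *ICML*, 2023.

[LLRV25] J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. In *SODA*, 2025. arXiv:2308.14716.

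[LRSS25] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. In *STOC*, 2025.

[LRV22] J. Lange, R. Rubinfeld, and A. Vasilyan. Properly learning monotone functions via local correction. In *FOCS*, 2022.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[NRS07] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[Smi11] A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. In *STOC*, 2011.

[SS25] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. Preprint, 2025.

[SZ20] T. Steinke and L. Zakynthinou. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

## APPENDIX

## A. REAL-VALUED ESTIMATORS

PROOF OF COROLLARY 5. We extend the pilot so that it also finds a short interval around $\psi$. Measure lengths in units of $n^{-c}$. For a large constant integer $K_0$, put

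$$K_{t+1}=K_t^2,\qquad q_t=\lceil K_t^{1/(2c)}\rceil .$$

Start with center 0, and let $t$ run down to 0 from the largest index with $K_t<n^c$.

At step $t$, split the data into $q_t$ blocks of size $\lfloor n/q_t\rfloor$ and evaluate the statistic on each. The candidates are the $2K_{t+1}+1$ points at integer offsets of at most $K_{t+1}$ from the current center. Score a candidate by the number of block values within $K_t/8$ of it. Choose the new center by the exponential mechanism with privacy parameter $q_t^{-1/2}$.

Suppose the current center is within $K_{t+1}$ of $\psi$, as it is initially. Each block has at least $\sqrt n/4$ records. So for large $n$ and $K_0$, each block value is, with probability at least $7/8$, within

$$C_0(2q_t)^c\le C_04^c\sqrt{K_t}\le K_t/8-1$$

of $\psi$. Except with probability $e^{-q_t/32}$, this holds for at least three quarters of the blocks. In that case some candidate scores at least $3q_t/4$, while every candidate farther than $K_t/4$ from $\psi$ scores at most $q_t/4$. The new center is thus within $K_t/4$ of $\psi$ except with probability

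$$e^{-q_t/32}+(2K_t^2+1)e^{-\sqrt{q_t}/4}.$$

For large $K_0$, these failure probabilities sum to at most $\alpha$, and the privacy parameters sum to at most $2K_0^{-1/(4c)}$.

Let $T_v$ round $T_n$ to the nearest point of a grid of spacing $\alpha$ covering the interval of radius $K_0$ about the final center. It has $b=O(\log(K_0/\alpha))$ output bits. For large $n$, it is within $\alpha$ units of $T_n(X)$ except with probability $2\alpha$.

Combine this procedure with the pilot of Theorem 4. For large $n$, Lemma 11 applies with $\eta=3K_0^{-1/(4c)}$. Since $k$ is polylogarithmic in $K_0$, we can fix $K_0$, depending only on $\varepsilon,\alpha,c$ and $C_0$, so that $\eta\le\varepsilon/2$ and the term $O(\eta k)$ is at most $\alpha$. Run Algorithm 3 with privacy parameter $\varepsilon/2$. The whole algorithm is $\varepsilon$-differentially private and takes polynomial time. Its output is within total variation $2\alpha$ of $T_v(X)$, which gives the stated coupling. □
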